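# Fisher-Regularized Splitting Iteration Method for Bayes-Optimal Image Restoration under Small Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract—We ask how accurately an image can be recovered from linear data with Gaussian white noise, and how many Tikhonov-type linear solves this takes. The noise level and the image law are assumed known. The law is a Markov random field with bounded neighbourhoods and a Poincaré inequality, and its energy has bounded second and third derivatives but need not be convex. For every forward matrix, we prove that the minimum mean squared error equals the van Trees bound up to a factor $1+O(\ell)$, where the leverage $\ell$ is the largest diagonal entry of the Tikhonov bias matrix. Two linear solves attain this accuracy when the regularization matrix of the splitting is the Fisher information of the image law. For independent non-Gaussian pixels, the bound is asymptotically exact if and only if an averaged leverage tends to zero. A version without a rate covers total variation with a quadratic term. Under a logarithmic Sobolev inequality and for small $\ell$, a randomized iteration reaches relative excess error $O(\varepsilon)$ in $O(\varepsilon^{-2}\log(1/\varepsilon))$ solves, down to $\varepsilon=\exp(-\kappa\ell^{-1/3})$. No constant depends on the matrix, the dimension or the noise level.**

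**Index Terms—Tikhonov regularization, splitting iteration, image restoration, Fisher information, minimum mean squared error.**

## I. Introduction

A blurred and noisy photograph does not determine the scene, so a restoration method is judged by the error it leaves and by its cost. In this paper we consider

$$g=Af+\delta z,\qquad f\in\mathbb R^N,\tag{1}$$

where $A$ is a real matrix, possibly rectangular or rank-deficient, $\delta>0$, and $z$ is a standard Gaussian vector. Tikhonov regularization estimates $f$ by solving

$$(A^TA+\mu^2I)x=A^Tg.\tag{2}$$

Bai et al. in [4] introduced the Hermitian and skew-Hermitian splitting (HSS) iteration, and Lv et al. in [17] adapted it to an augmented form of (2). Bai and Benzi in [3] added a regularization matrix to the splitting. Cui et al. in [11] combined these ideas in the special regularized HSS (SRHSS) method. They report convergence in two or three steps for out-of-focus and motion blur, and also claim better restoration quality. However, once the parameters are fixed, all these iterates are linear in $g$, so none can beat the Wiener filter. This leaves the underlying question open: what is the best quality that any method can deliver, and how many solves like (2) does it require?

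Let $f$ be independent of $z$, with density proportional to $e^{-V}$. Write $\mathrm{MSE}(\hat f)=E\|\hat f-f\|^2$, and let $\mathrm{MMSE}$ be its minimum over all estimators. The van Trees inequality [26] states that

$$\mathrm{MMSE}\ge\operatorname{tr}P,\qquad P=(J+\delta^{-2}A^TA)^{-1},\qquad J=E[\nabla V(f)\nabla V(f)^T].\tag{3}$$

Here $J$ is the Fisher information of the image law. Scope Crafts et al. in [25] estimate this bound from learned models as a performance benchmark.

Exact high-dimensional results have mostly required independent pixels and special matrices. Reeves and Pfister in [22] treated Gaussian matrices. Li et al. in [16] treated rotationally invariant matrices whose squared singular values lie in a short interval. Mukherjee and Sen in [19] studied designs satisfying a mean-field condition. Bochkina and Green in [7] considered Markov priors in the small-noise limit at fixed dimension. In growing dimension, Katsevich in [15] proved Gaussian approximation of posteriors when the sample size exceeds the squared dimension by a large factor. On the algorithmic side, posterior sampling for general priors is intractable under cryptographic assumptions [13]. The guarantee of Bruna and Han [8] depends on the condition number of $A$ and the signal-to-noise ratio.

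We show that for Markov random fields one condition on $A$ can replace randomness and spectral restrictions. Define

$$R=\delta^2(A^TA+\delta^2I)^{-1},\quad \ell_k=R_{kk},\quad \ell=\max_k\ell_k,\quad \lambda=\frac{\sum_k\ell_k^2}{\sum_k\ell_k}\le\ell.\tag{4}$$

By analogy with Huber's condition in robust regression [14], we call $\ell_k$ the leverage of pixel $k$. Small leverage allows $A$ to have a null space of dimension proportional to $N$. For every fixed nonzero periodic blur, $\ell\to0$ as the image grows and the noise decreases.

Under the locality, smoothness and Poincaré assumptions of Section II, and with $V$, $J$ and $\delta$ known, we prove the following.

1. For every $A$ and $\delta$, $\mathrm{MMSE}\le(1+C\lambda)\operatorname{tr}P$. One Tikhonov solve and one splitting step give an error at most $(1+C\min\{\ell,\sqrt\lambda\})\operatorname{tr}P$ (Theorem 3.3).
2. For independent, identically distributed non-Gaussian pixels, we determine $\mathrm{MMSE}-\operatorname{tr}P$ up to constant factors for every matrix (Theorem 3.4).
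3. Smoothness can be dropped, at the cost of the rate, for a quadratic term plus a fixed even, Lipschitz, shift-invariant local energy such as total variation (Theorem 3.5).
4. Under a logarithmic Sobolev inequality and for small $\ell$, a randomized iteration approximates the posterior law and its mean down to relative squared error $O(\exp(-\kappa\ell^{-1/3}))$. The number of solves depends only on the requested accuracy (Theorem 3.7).

Several ingredients have known origins. One-step correction of a preliminary estimate is classical [6], and nonlinearities with zero mean derivative appear in orthogonal approximate message passing [18]. We apply the Poincaré inequality twice, in the spirit of [9]. The randomized iteration is a preconditioned Langevin scheme (see [10]), analyzed by coupling as in [12] and safeguarded near an initial estimate in the spirit of [20]. Lemma 3.6 is an estimate of restricted isometry type [23], proved with information bounds and chaining [24], [2].

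Section II recalls the SRHSS step and states the image model. Section III presents the method and its analysis. Section IV evaluates the results for blurring matrices, and Section V concludes.

## II. Brief descriptions of the SRHSS step and the image model

After the residual variable is eliminated, the second half-step of the SRHSS method with regularization matrix $Q$ reads

$$[A^TA+(1+\mu^2)I-Q]f^{(t+1)}=A^Tg+(I-Q)f^{(t+1/2)}.\tag{5}$$

For $Q=sI$, the optimum found in [11] is $s\to1$. In that limit (5) becomes (2), and one step suffices. We shall see that an approximate form of this termination survives for nonquadratic, even nonconvex, penalties.

Put $\rho=\nabla V$. After a translation we may assume $Ef=0$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Fix $c\ge1$.

- **(A1)** There is a symmetric reflexive relation $\sim$ on the pixels, with at most $c$ neighbours per pixel, such that $\rho_k(x)$ depends only on the $x_j$ with $j\sim k$.
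- **(A2)** $V\in C^3$, $\|\nabla^2V(x)\|\le c$ and $\|\nabla^2\rho_k(x)\|_F\le c$ for all $x,k$.
- **(A3)** $\operatorname{Var}\varphi(f)\le cE\|\nabla\varphi(f)\|^2$ for locally Lipschitz $\varphi$.

Lemma 3.6 and Theorem 3.7 also use the logarithmic Sobolev inequality:

- **(A4)** $E[\varphi^2\log\varphi^2]-E\varphi^2\log E\varphi^2\le2cE\|\nabla\varphi\|^2$.

We use the following standard facts [5]. Both inequalities pass to $w=(f,z)$ with the same constant. Condition (A3) gives finite moments of all orders and applies entrywise to vectors and matrices. Condition (A4) implies (A3) and

$$E\exp(\varphi-E\varphi)\le\exp\big(c\operatorname{Lip}(\varphi)^2/2\big).\tag{6}$$

Condition (A4) holds uniformly in $N$ for uniformly strongly convex $V$. It also holds for independent pixels whose common energy is a bounded perturbation of a strongly convex function, and for sufficiently weak smooth couplings of such pixels [21]. Finite Gaussian mixtures with a common variance are multimodal examples.

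Unless stated otherwise, $C$ denotes a constant depending only on $c$.

The posterior law $\pi_g$ has density proportional to $e^{-\Phi}$, where $\Phi(x)=V(x)+\|g-Ax\|^2/(2\delta^2)$. Set

$$\zeta=\nabla\Phi(f)=\rho(f)-\delta^{-1}A^Tz,\qquad\text{so that}\quad E\zeta\zeta^T=P^{-1}.$$

Suppose only that (A3) holds, $V$ is locally Lipschitz and $\rho$ grows at most linearly. Integration by parts gives

$$E[\zeta_k\varphi(f)\mid g]=E[\partial_k\varphi(f)\mid g],\qquad E[\rho_k(f)\varphi(f)]=E\,\partial_k\varphi(f)\tag{7}$$

whenever $\varphi$ is $C^1$ and both $\varphi$ and $\nabla\varphi$ grow polynomially. In particular $E[f\rho(f)^T]=I$, so (A3) and the Cauchy–Schwarz inequality give $J\succeq c^{-1}I$. Under (A2) we also have $J=E\nabla^2V(f)\preceq cI$, whence

$$c^{-1}R\preceq P\preceq cR\preceq cI.\tag{8}$$

## III. The Fisher-regularized splitting method and its convergence analysis

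For a symmetric positive definite matrix $M$, splitting the equation $\nabla\Phi=0$ gives

$$(A^TA+\delta^2M)f^{(t+1)}=A^Tg+\delta^2\big[Mf^{(t)}-\rho(f^{(t)})\big].\tag{9}$$

For $V(x)=\mu^2\|x\|^2/(2\delta^2)$ and $\delta^2M=(1+\mu^2)I-Q$, this is the map in (5). In general, its Jacobian at the true image has mean $(M+\delta^{-2}A^TA)^{-1}(M-J)$, which vanishes exactly when $M=J$. We call this choice the Fisher-regularized splitting (FRS). With

$$b=\delta^{-2}A^Tg,\qquad\eta(x)=Jx-\rho(x),$$

the starting value and the first step are

$$f^{(0)}=Rb,\qquad f^{(1)}=P\big(b+\eta(f^{(0)})\big).\tag{10}$$

Thus $f^{(0)}$ solves (2) with $\mu=\delta$. We first record (3) with its remainder.

**Theorem 3.1:** Assume (A3), with $V$ locally Lipschitz and $\rho$ of at most linear growth. Write any square-integrable estimator as $\hat f=P(b+y(g))$. Then

$$\mathrm{MSE}(\hat f)=\operatorname{tr}P+E\|P(\eta(f)-y(g))\|^2.\tag{11}$$

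**Proof.** Substitution of (1) gives $f-\hat f=P\zeta+P(\eta(f)-y)$. By (7), $E[\zeta\mid g]=0$ and

$$E[\eta(f)\zeta^T]=JE[f\rho(f)^T]-J=0.$$

The two terms are therefore orthogonal, and $E\|P\zeta\|^2=\operatorname{tr}P$. ∎

The error of $f^{(0)}$ is of the same order as the optimal error. Hence a Lipschitz bound on $\eta$ does not make the remainder small. The gain comes from cancellation. Put $\tilde\ell_k=\sum_{j\sim k}\ell_j$.

**Lemma 3.2:** Assume (A1) and (A3). Let $\theta:\mathbb R^N\to\mathbb R^N$ be $C^2$, with $\theta_k$ depending only on the neighbours of $k$ and $\|\nabla^2\theta_k\|_F\le K$. Suppose its Jacobian $\Theta$ satisfies $E\Theta(f)=0$. Then $y=\theta(f^{(0)})-\theta(f)$ satisfies

$$E\|P(y-Ey)\|^2\le CK^2\sum_k(P^2)_{kk}\tilde\ell_k,\qquad \|Ey\|^2\le CK^2\min\{\ell,\sqrt\lambda\}\operatorname{tr}R.$$

**Proof.** We have $u:=f^{(0)}-f=Tw$ and $f^{(0)}=Sw$, where

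$$T=[-R,\ \delta^{-1}RA^T],\qquad S=[I-R,\ \delta^{-1}RA^T].$$

Direct multiplication and (A3) give

$$TT^T=R,\qquad SS^T=I-R,\qquad Eu_k^2\le c\ell_k.\tag{12}$$

Let $G,H$ be deterministic matrices with $HH^T=R$. The matrix $G\Theta(f)H$ has mean zero, and its derivative in $f_i$ is

$$\sum_{k\sim i}Ge_k\sum_{j\sim k}(\partial_i\partial_j\theta_k)\,e_j^TH.$$

Since $\|e_j^TH\|^2=\ell_j$, its squared Frobenius norm is at most $c\sum_{k\sim i}\|Ge_k\|^2\tilde\ell_k\sum_j(\partial_i\partial_j\theta_k)^2$. Summing over $i$ and applying (A3) yields

$$E\|G\Theta(f)H\|_F^2\le CK^2\sum_k\|Ge_k\|^2\tilde\ell_k.\tag{13}$$

The Jacobian of $Py$ with respect to $w$ is $PDS+P\Theta(f)T$, where $D=\Theta(f^{(0)})-\Theta(f)$. Each column of $D$ has at most $c$ nonzero entries, and $\|S\|\le1$. Therefore

$$\|PDS\|_F^2\le c\sum_k(P^2)_{kk}\sum_jD_{kj}^2\le cK^2\sum_k(P^2)_{kk}\sum_{j\sim k}u_j^2.$$

The first assertion follows from (12), (13) and the Poincaré inequality for $w$.

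For the second, Taylor's formula gives

$$y=\Theta(f)u+e,\qquad |e_k|\le\tfrac K2\sum_{j\sim k}u_j^2.\tag{14}$$

Hence $\|Ee\|^2\le CK^2\sum_k\tilde\ell_k^2\le CK^2\lambda\operatorname{tr}R$, and $\lambda\le\min\{\ell,\sqrt\lambda\}$.

Since $z$ is centered and independent of $f$, the linear term has mean $\beta=-E[\Theta(f)Rf]$. For any vector $v$, the Cauchy–Schwarz inequality and (13) give

$$(v^T\beta)^2\le E\|v^T\Theta(f)R^{1/2}\|^2\;E\|R^{1/2}f\|^2\le CK^2\operatorname{tr}R\sum_kv_k^2\tilde\ell_k.$$

Taking $v_k=\beta_k/\tilde\ell_k$, we get $\sum_k\beta_k^2/\tilde\ell_k\le CK^2\operatorname{tr}R$. Thus $\|\beta\|^2\le CK^2\ell\operatorname{tr}R$.

Moreover, $E\|\nabla\theta_k(f)\|^2\le cK^2$ by (A3), so $|\beta_k|\le cK\tilde\ell_k^{1/2}$. It follows that

$$\|\beta\|^2\le cK\Big(\sum_k\beta_k^2/\tilde\ell_k\Big)^{1/2}\Big(\sum_k\tilde\ell_k^2\Big)^{1/2}\le CK^2\sqrt\lambda\operatorname{tr}R.\qquad∎$$

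**Theorem 3.3:** Under (A1)–(A3), for every matrix $A$ and every $\delta>0$,

$$\operatorname{tr}P\le\mathrm{MMSE}\le(1+C\lambda)\operatorname{tr}P,$$

$$\mathrm{MSE}(f^{(1)})\le\big(1+C\min\{\ell,\sqrt\lambda\}\big)\operatorname{tr}P.$$

**Proof.** Since $J=E\nabla^2V(f)$, the map $\eta$ is local and has zero mean Jacobian. Apply Lemma 3.2 with $\theta=\eta$. By (8),

$$\sum_k(P^2)_{kk}\tilde\ell_k\le C\sum_k\ell_k^2\le C\lambda\operatorname{tr}P.$$

The second claim follows from (11) with $y(g)=\eta(f^{(0)})$. For the first, subtract the constant $E[\eta(f^{(0)})-\eta(f)]$ from this choice, so that only the variance term remains. ∎

The next theorem shows that the leverage condition is also necessary.

**Theorem 3.4:** Let $V(x)=\sum_kv(x_k)$ satisfy (A1)–(A3), with $v''$ nonconstant. Put $\Xi=\sum_kP_{kk}(P^2)_{kk}$. There is a constant $C_v$, depending only on $v$, such that for all $N$, $A$ and $\delta$,

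$$C_v^{-1}\Xi\le\mathrm{MMSE}-\operatorname{tr}P\le C_v\Xi.$$

Consequently, along any sequence of such problems with $v$ fixed, $\mathrm{MMSE}/\operatorname{tr}P\to1$ if and only if $\lambda\to0$.

**Proof.** We may take $\tilde\ell_k=\ell_k\le cP_{kk}$, so the preceding proof gives the upper bound.

Write $J=J_0I$. The Jacobian of $\eta$ is $\Theta=\operatorname{diag}(J_0-v''(f_k))$, whose diagonal entries are centered and not identically zero. Choose $\varphi$, a constant plus a smooth compactly supported function, with

$$E\varphi(f_1)=0,\qquad E[\varphi(f_1)(J_0-v''(f_1))]=1.$$

Set $\Lambda=\operatorname{diag}(\varphi(f_k))$, $h_i=P\Lambda Pe_i$ and $Z_i=\zeta^Th_i-\operatorname{div}h_i$. By (7), $E[Z_i\psi\mid g]=E[h_i^T\nabla\psi\mid g]$ for test functions $\psi$ of $f$. Let $\Delta=P(\eta(f)-y(g))$ be the remainder in (11) for any estimator. Independence of the pixels gives

$$E[Z^T\Delta]=E\operatorname{tr}(P\Lambda P\Theta P)=\Xi.$$

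Taking $\psi=Z_i$ and integrating by parts once more gives

$$EZ_i^2=E\big[h_i^T\nabla^2\Phi\,h_i+\operatorname{tr}\big((\nabla h_i)^2\big)\big].$$

Here $\nabla^2\Phi\preceq c^2P^{-1}$, and

$$\sum_iE[h_i^TP^{-1}h_i]=E\operatorname{tr}(P\Lambda P\Lambda P)=\Xi\,E\varphi(f_1)^2.$$

Also $\partial_kh_i=\varphi'(f_k)P_{ki}Pe_k$. Hence $\sum_i\|\nabla h_i\|_F^2\le\|\varphi'\|_\infty^2\sum_k((P^2)_{kk})^2\le c\|\varphi'\|_\infty^2\Xi$. Thus $E\|Z\|^2\le C_v\Xi$, and the Cauchy–Schwarz inequality yields $E\|\Delta\|^2\ge\Xi/C_v$.

Finally, $\Xi\ge c^{-3}\sum_k\ell_k^3\ge c^{-3}\lambda^2\operatorname{tr}R$. Together with (8) and Theorem 3.3, this proves the equivalence. ∎

We next allow a discontinuous gradient. On the periodic $n\times n$ grid, let

$$V(x)=\sum_k\Big[\frac m2x_k^2+U(x_{k+W})\Big],\tag{15}$$

where $m>0$, $W$ is a fixed finite window, $n>2\operatorname{diam}W$, and $U$ is a fixed even Lipschitz function. If $U$ is convex, as it is for isotropic and anisotropic total variation, then (A3) holds with constant $1/m$.

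**Theorem 3.5:** Suppose that (15) satisfies (A3) uniformly in $n$. For each $\varepsilon>0$ there are $\lambda_0>0$, independent of $n$, and smooth local maps $\theta$, independent of $A$ and $\delta$, such that $\lambda\le\lambda_0$ implies

$$\operatorname{tr}P\le\mathrm{MMSE}\le\mathrm{MSE}\big(P(b+\theta(f^{(0)}))\big)\le(1+\varepsilon)\operatorname{tr}P.$$

**Proof.** Constants may now depend on $m,U,W$. Let $\mathcal N_k=k+W-W$ be the set of neighbours of $k$. Then $\rho_k(x)=mx_k+\beta(x_{\mathcal N_k})$ almost everywhere, for a fixed bounded measurable $\beta$. Since $E[\rho_k\mid f_j,\ j\ne k]=0$, we have $J_{jk}=0$ unless $j\sim k$. The entries of $J$ are bounded, so (8) holds after enlarging $c$.

Given the other pixels, the energy of $f_{\mathcal N_k}$ is $m\|x\|^2/2$ plus a function with bounded Lipschitz constant. Its density is therefore at most $Ce^{-m\|x\|^2/4}$. For any $\alpha>0$ we can thus choose a smooth compactly supported $\tilde\beta$, independent of $n$, such that

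$$\phi_k=(\tilde\beta-\beta)(f_{\mathcal N_k})\quad\text{satisfies}\quad E\phi_k^2\le\alpha^2.$$

We claim that $\|\operatorname{Cov}\phi\|\le C\alpha^2$. Let $\mathcal F_k$ be generated by the pixels outside $\mathcal N_k$, and put $\bar\phi_k=E[\phi_k\mid\mathcal F_k]$. This variable depends only on pixels within graph distance two of $k$. The variables $\phi_k-\bar\phi_k$ are therefore uncorrelated at graph distance greater than three, and their covariance has norm at most $C\alpha^2$. For $j\notin\mathcal N_k$, differentiation of the conditional density gives, almost everywhere,

$$\partial_j\bar\phi_k=-\operatorname{Cov}\big(\phi_k,\beta(f_{\mathcal N_j})\mid\mathcal F_k\big).$$

Thus $E(\partial_j\bar\phi_k)^2\le C\alpha^2$. Locality and (A3) give $\operatorname{Var}(v^T\bar\phi)\le C\alpha^2\|v\|^2$, which proves the claim.

Now set

$$\psi_k(x)=mx_k+\tilde\beta(x_{\mathcal N_k}),\qquad B=E\nabla\psi(f),\qquad\theta(x)=Bx-\psi(x)+E\psi(f).$$

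By (7), $B-J=E[\phi\rho^T]$, which has norm at most $C\alpha$. Hence

$$\theta(f)-\eta(f)=(B-J)f-(\phi-E\phi)$$

is centered and has covariance at most $C\alpha^2I$. Lemma 3.2 applies to $\theta$. The remainder in (11) is consequently at most $(C\alpha^2+C_\alpha\sqrt\lambda)\operatorname{tr}P$. Choose first $\alpha$ and then $\lambda_0$. ∎

By Theorem 3.4, comparison with $\operatorname{tr}P$ cannot in general certify optimality beyond a fixed power of the leverage. To go further we approximate the posterior law itself.

Let $\chi$ clip each coordinate to $[-r,r]$, and put $[x]=f^{(0)}+\chi(x-f^{(0)})$. Starting from $x^{(0)}=f^{(0)}$, define the randomized FRS iteration

$$x^{(t+1)}=(1-\omega)x^{(t)}+\omega P\big(b+\eta([x^{(t)}])\big)+\sqrt{\omega(2-\omega)}\,P^{1/2}\xi^{(t)},\tag{16}$$

where the $\xi^{(t)}$ are fresh independent standard Gaussian vectors. From now on, $\Theta=J-\nabla^2V$, so $\|\Theta\|\le2c$. The following lemma replaces convexity of $\Phi$. It allows the direction $d$ to depend on the image in any way.

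**Lemma 3.6:** Assume (A1), (A2) and (A4). There are $\kappa,\ell_0>0$, depending only on $c$, with the following property. Let $\ell\le\ell_0$, $0<r\le1$ and $\gamma=\exp(-\kappa\ell^{-1/3})$. For every random vector $d$ with $s:=E[d^TP^{-1}d]<\infty$,

$$E[d^T\Theta(f)\chi(d)]\le\tfrac18s+C\gamma\operatorname{tr}P.$$

**Proof.** (i) *Decoupling.* For a deterministic array $a=(a_{kj})_{j\sim k}$, the variable $\langle\Theta(f),a\rangle=\sum a_{kj}\Theta_{kj}(f)$ is centered. By (A1) and (A2), it is $C\|a\|_F$-Lipschitz in $f$. Thus (6) gives $E\exp\langle\Theta(f),a\rangle\le\exp(C\|a\|_F^2)$.

Now let $a$ be a function of a random vector $Y$. Apply the entropy inequality $E_\nu F\le\mathrm{KL}(\nu\|\nu')+\log E_{\nu'}e^F$ to the joint law of $(f,Y)$ and the product of its marginals. For $\tau>0$ it gives

$$\tau E\langle\Theta(f),a\rangle-C\tau^2E\|a\|_F^2\le I(f;Y),$$

where $I(f;Y)$ is the mutual information. Optimizing $\tau$ yields

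$$E\langle\Theta(f),a\rangle\le C\big(I(f;Y)\,E\|a\|_F^2\big)^{1/2}.\tag{17}$$

(ii) *Approximations of $d$.* Fix $L\ge1$, and put $p=\lceil L\rceil$ and $q=e^{-L}\operatorname{tr}P/\ell$. For $i=0,\dots,p$ let

$$Y^i=d+(4^i\ell)^{-1/2}P^{1/2}z^i,$$

where the $z^i$ are standard Gaussian and independent of each other and of $(f,d)$. The data processing inequality and the relative entropy of a Gaussian shift give

$$I(f;Y^0)\le\tfrac12\ell s,\qquad I(f;Y^i,Y^{i+1})\le\tfrac52\,4^i\ell s.\tag{18}$$

The noise in $Y^i_k$ has variance $\sigma_{ik}^2=P_{kk}/(4^i\ell)\le c4^{-i}$. Define

$$\tau_{ik}=\sqrt{2L}\,\sigma_{ik},\qquad d^i_k=\operatorname{sign}(Y^i_k)(|Y^i_k|-\tau_{ik})_+,\qquad w_{ik}=(|Y^i_k-d_k|-\tau_{ik})_+.$$

If $w_{ik}=0$, then $d_k^i$ lies between $0$ and $d_k$ and within $2\tau_{ik}$ of $d_k$. Since soft thresholding is 1-Lipschitz, in all cases

$$|d^i_k|\le|d_k|+w_{ik},\qquad|d^i_k-d_k|\le2\tau_{ik}+w_{ik}.\tag{19}$$

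The $w_{ik}$ are independent of $d$. Gaussian tail bounds give $Ew_{ik}^2\le Ce^{-L}\sigma_{ik}^2$ and $Ew_{ik}^4\le Ce^{-L}\sigma_{ik}^4$.

(iii) *Chaining.* Put $a(x)_{kj}=x_k\chi(x_j)$ for $j\sim k$, so that $\langle\Theta,a(x)\rangle=x^T\Theta\chi(x)$. By (19),

$$|a(d^i)_{kj}-a(d)_{kj}|\le(2\tau_{ik}+w_{ik})(|d_j|+w_{ij})+|d_k|(2\tau_{ij}+w_{ij}).$$

We square and sum, using $2w_{ik}^2w_{ij}^2\le w_{ik}^4+w_{ij}^4$, $E\|d\|^2\le cs$ and $e^{-L}\sum_k\sigma_{ik}^2\le q$. This gives

$$E\|a(d^i)-a(d)\|_F^2\le CL4^{-i}(s+q).$$

Also $E\|a(d^0)\|_F^2\le C(s+q)$, because $|\chi|\le1$. By (17) and (18), each of

$$E\langle\Theta(f),a(d^0)\rangle,\qquad E\langle\Theta(f),a(d^{i+1})-a(d^i)\rangle\quad(0\le i<p)$$

is at most $C\sqrt{L\ell}\,(s+q)$.

At the last level, $E\|d-d^p\|^2\le CL4^{-p}\operatorname{tr}P/\ell\le Cq$. Hence

$$E\langle\Theta(f),a(d)-a(d^p)\rangle\le2cE\big[(2\|d\|+\|d-d^p\|)\|d-d^p\|\big]\le\tfrac1{16}s+Cq.$$

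Adding these bounds, we obtain

$$E[d^T\Theta(f)\chi(d)]\le C_1L^{3/2}\ell^{1/2}(s+q)+\tfrac1{16}s+Cq,$$

with $C_1$ depending only on $c$. Choose $L=2\kappa\ell^{-1/3}$, where $C_1(2\kappa)^{3/2}=1/16$, and choose $\ell_0$ so that $L\ge1$. Then $q=\gamma^2\operatorname{tr}P/\ell\le C\gamma\operatorname{tr}P$, which completes the proof. ∎

Let $W_2$ denote the Euclidean Wasserstein distance.

**Theorem 3.7:** Assume (A1), (A2), (A4) and $\ell\le\ell_0$. There are $r,\omega_0>0$, depending only on $c$, such that for $0<\omega\le\omega_0$ and all $t\ge0$ the iteration (16) satisfies

$$E\,W_2^2\big(\operatorname{Law}(x^{(t)}\mid g),\pi_g\big)\le C\big(\gamma+\omega+(1-\omega)^t\big)\,\mathrm{MMSE}.\tag{20}$$

In particular, let $\gamma\le\varepsilon\le\omega_0$, $\omega=\varepsilon$ and $t=\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil$. The average $\bar x$ of $\lceil1/\varepsilon\rceil$ independent runs on the same data satisfies

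$$\mathrm{MSE}(\bar x)\le(1+C\varepsilon)\,\mathrm{MMSE}.$$

**Proof.** (i) *Coupling.* Take $r,\omega\le1/2$ and define $h\le2\omega$ by $e^{-h}=1-\omega$. With a Brownian motion $B$ independent of $(f,z)$, let

$$dX_\tau=-P\nabla\Phi(X_\tau)\,d\tau+\sqrt2P^{1/2}dB_\tau,\qquad X_0=f.$$

The drift is globally Lipschitz, and this Langevin diffusion preserves $\pi_g$. Thus $(X_\tau,g)$ has the law of $(f,g)$ for every $\tau$. Since $E\|P\zeta\|^2=\operatorname{tr}P$,

$$E\|X_{\tau'+\tau}-X_{\tau'}\|^2\le(2\tau^2+4\tau)\operatorname{tr}P.\tag{21}$$

We have $-P\nabla\Phi(x)=-x+P(b+\eta(x))$. In the variation-of-constants formula on $[th,(t+1)h]$, the stochastic integral has covariance $\omega(2-\omega)P$. Use it as the noise in (16), and define

$$d^{(t)}=x^{(t)}-X_{th}-(1-\omega)^t(f^{(0)}-f).$$

Then $d^{(0)}=0$ and $d^{(t+1)}=(1-\omega)d^{(t)}+\omega Py^{(t)}$, where

$$y^{(t)}=\eta([x^{(t)}])-\frac1\omega\int_0^he^{-(h-\tau)}\eta(X_{th+\tau})\,d\tau.$$

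(ii) *Linearization.* Fix $t$, and abbreviate $X=X_{th}$, $d=d^{(t)}$, $y=y^{(t)}$ and $u=f^{(0)}-X$. Put

$$\varepsilon_t=\big(\gamma+\omega+(1-\omega)^{2t}\big)\operatorname{tr}P.$$

The maps $\eta$ and $[\,\cdot\,]$ are Lipschitz, so (12) and (21) give

$$E\|y-\eta([X+d])+\eta(X)\|^2\le C\varepsilon_t.$$

Next, $[X+d]=X+\chi(d)+v$, where $v=u+\chi(d-u)-\chi(d)$. We have $|v_k|\le|u_k|$, and $v_k=0$ when $|d_k|+|u_k|\le r$. If $|u_k|\le r^2$ and $v_k\ne0$, then $|d_k|>r/2$. Therefore

$$|v_k|\le2r|d_k|+|u_k|\,\mathbf 1_{\{|u_k|>r^2\}}.$$

By stationarity, $u$ has the law of $Tw$. Hence (6) and (12) give

$$E\big[u_k^2\mathbf 1_{\{|u_k|>r^2\}}\big]\le C\ell_k\exp\big(-r^4/(4c\ell)\big).$$

The Taylor bound used in (14) also gives $\|\eta(X+\chi(d))-\eta(X)-\Theta(X)\chi(d)\|\le Cr\|d\|$. Combining these estimates, we find a scalar random variable $e\ge0$ with

$$\|y-\Theta(X)\chi(d)\|\le C_2r\|d\|+e,\qquad Ee^2\le C_r\varepsilon_t,\tag{22}$$

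where $C_2$ does not depend on $r$. Fix $r\le1/2$ with $cC_2r\le1/16$.

(iii) *Contraction.* Let $s_t=E[d^TP^{-1}d]$. Since $X$ has the law of $f$, Lemma 3.6 applies to $(X,d)$. Together with (22), it gives

$$E[d^Ty]\le\tfrac14s_t+C\varepsilon_t,\qquad E[y^TPy]\le C(s_t+\varepsilon_t).$$

For sufficiently small $\omega_0$ it follows that

$$\begin{aligned}s_{t+1}&=(1-\omega)^2s_t+2\omega(1-\omega)E[d^Ty]+\omega^2E[y^TPy]\\&\le(1-\omega)s_t+C\omega\varepsilon_t.\end{aligned}$$

Since $s_0=0$, summation gives $s_t\le C(\gamma+\omega+(1-\omega)^t)\operatorname{tr}P$. By (8) and (12), the same bound holds for $E\|x^{(t)}-X_{th}\|^2$. Given $g$, the vector $X_{th}$ has law $\pi_g$, and $\operatorname{tr}P\le\mathrm{MMSE}$. This proves (20).

(iv) *Averaging.* With the stated parameters, (20) gives

$$E\|E[x^{(t)}\mid g]-E[f\mid g]\|^2\le C\varepsilon\,\mathrm{MMSE},\qquad E\operatorname{tr}\operatorname{Cov}(x^{(t)}\mid g)\le C\,\mathrm{MMSE}.$$

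Hence $E\|\bar x-E[f\mid g]\|^2\le C\varepsilon\,\mathrm{MMSE}$. Given $g$, the average $\bar x$ is independent of $f$. The last expectation therefore equals $\mathrm{MSE}(\bar x)-\mathrm{MMSE}$. ∎

**Remark 3.8:** The functional inequalities are assumed only for the image law. The posterior need not be log-concave, and no mixing assumption is made on it. The proof of Theorem 3.1 also shows that $E[(f^{(1)}-f)(f^{(1)}-f)^T]-P$ is positive semidefinite. Theorem 3.3 bounds its trace, so $P$ approximates the whole error matrix in trace norm.

The two versions of the method are summarized as follows.

**Algorithm 3.1: the one-step FRS method**

1. Solve $(A^TA+\delta^2I)f^{(0)}=A^Tg$.
2. Compute $y=Jf^{(0)}-\nabla V(f^{(0)})$.
3. Solve $(A^TA+\delta^2J)f^{(1)}=A^Tg+\delta^2y$.

**Algorithm 3.2: the randomized FRS method**

1. Compute $f^{(0)}$, and fix a factorization $J=FF^T$.
2. Set $x=f^{(0)}$ and repeat Steps 3–4 $t$ times.
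3. Draw independent standard Gaussian vectors $z',z''$ and solve
$$P^{-1}y=\omega\big(b+\eta([x])\big)+\sqrt{\omega(2-\omega)}\,(\delta^{-1}A^Tz'+Fz'').$$
4. Set $x\leftarrow(1-\omega)x+y$.
5. Average the final vectors from independent runs of Steps 2–4.

The matrix $J$ is sparse and depends only on the image law, so it is prepared once for all $A$ and $\delta$. Evaluating $\eta$ takes $O(N)$ local function evaluations. For periodic blur and a shift-invariant law, all the coefficient matrices are block circulant with circulant blocks. Each solve then costs $O(N\log N)$ operations by FFTs. For other matrices, the theorems bound the number of solves and not their cost.

## IV. Examples

The examples are analytical. Images have $N=n^2$ pixels. The point spread function is fixed, nonzero and finitely supported, with transfer function $a(\xi)$. Put

$$\Psi(\mu)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{\mu^2}{|a(\xi)|^2+\mu^2}\,d\xi.$$

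**Example 4.1:** (Periodic blur) All leverages are equal, and their value $\ell_{\rm per}$ is a Riemann sum for $\Psi(\delta)$. It increases with $\delta$, and $\Psi(0+)=0$ because the zeros of $a$ form a null set. Hence $\ell_{\rm per}\to0$ whenever $n\to\infty$ and $\delta\to0$, at any relative speed. For shift-invariant laws covered uniformly by Theorem 3.3 or Theorem 3.5,

$$\mathrm{MMSE}=(1+o(1))\sum_\xi\frac{\delta^2}{|a(\xi)|^2+\delta^2J(\xi)},\tag{23}$$

where $\xi$ runs over the grid frequencies and $J(\xi)$ are the eigenvalues of $J$. This is Wiener's formula with the power spectrum of the image replaced by $1/J(\xi)$.

**Example 4.2:** (Other boundary conditions) Zero, reflective and antireflective conditions in the model (1) change $O(n)$ rows of $A$. They therefore change $R$ and $P$ by matrices of rank $O(n)$ and bounded norm. If $n\ell_{\rm per}\to\infty$, then

$$\lambda=O\big(\ell_{\rm per}+1/(n\ell_{\rm per})\big)\to0,$$

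and $\operatorname{tr}P$ changes by a factor $1+o(1)$. Formula (23) remains valid.

**Example 4.3:** (Motion and out-of-focus blur) Let the pixels be independent with a fixed common law satisfying (A2) and (A3), with variance $\sigma^2$ and Fisher information $J_0$. Then $\sigma^2J_0\ge1$, with equality only for Gaussian pixels. The best affine estimator has error $\operatorname{tr}(\sigma^{-2}I+\delta^{-2}A^TA)^{-1}$. This is a lower bound for every Tikhonov solution and SRHSS iterate with data-independent parameters.

Let $\delta\to0$ and $n\delta\to\infty$. The function $\log(|a|^2+\mu^2)$ is $O(1/\mu)$-Lipschitz, so the Riemann sums are asymptotic to their integrals. The errors per pixel are thus asymptotic to $\sigma^2\Psi(\delta/\sigma)$ for the best affine estimator and $J_0^{-1}\Psi(\delta\sqrt{J_0})$ for Algorithm 3.1.

For horizontal motion blur over $p\ge2$ pixels, $a$ vanishes at $\xi_1=2\pi k/p$ for $1\le k<p$, with slope of modulus $1/(2\sin(\pi k/p))$. Integrating across these zeros gives $\Psi(\mu)\sim\mu\cot(\pi/2p)$. Hence

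$$\frac{\mathrm{MMSE}}N\sim\frac{\mathrm{MSE}(f^{(1)})}N\sim\frac{\delta}{\sqrt{J_0}}\cot\frac\pi{2p},$$

and the best affine estimator loses the factor $\sigma\sqrt{J_0}$.

For the uniform disk of radius three, $a$ is real, $a(0)=1$ and $a(\pi/2,0)=-3/29$. Since $a$ is real-analytic, the area of $\{|a|\le\tau\}$ is asymptotic to a constant times $\tau^\alpha|\log\tau|^k$ for some $\alpha>0$ and integer $k\ge0$ [1]. The sign change makes this area at least a constant times $\tau$, so $\alpha\le1$. Thus $\Psi$ is regularly varying with index $\alpha$, and the loss factor tends to $(\sigma^2J_0)^{1-\alpha/2}\ge\sigma\sqrt{J_0}$.

For instance, let each pixel be a random sign plus an independent $N(0,\tau^2)$ variable. Then $\sigma^2=1+\tau^2$ and

$$J_0=\tau^{-2}-\tau^{-4}E\operatorname{sech}^2(f_1/\tau^2)\ge\tau^{-2}-\tau^{-4}e^{-1/(2\tau^2)}.$$

For $\tau=0.1$ the energy is nonconvex. In the limit above, Algorithm 3.1 gains more than 10 dB over every affine estimator for both blurs.

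## V. Conclusion

For smooth Markov image laws with a Poincaré inequality, small leverage is enough to determine the optimal restoration error to first order, whatever the forward matrix. One splitting step from the Tikhonov solution attains that error when the regularization matrix is the Fisher information. For independent non-Gaussian pixels, vanishing averaged leverage is also necessary for the formula. Under a logarithmic Sobolev inequality, the randomized iteration is optimal beyond every power of the leverage.

The image law and the noise level must be known, and the constants can be large for strongly multimodal laws. The results give no useful bound when most leverages are large, as in finely discretized Fredholm equations with smooth kernels. We have not shown that the exponent $1/3$ is optimal, or that the floor $\gamma$ in (20) can be removed by an efficient method.
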